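# Acceleration induced by the loss function in wide neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xu, Luo and Ma showed that, in the neural tangent kernel (NTK) regime, all losses in a broad class lead to the same interpolant. The loss can therefore be chosen for speed alone. We ask how fast the best loss is, when the optimizer is gradient descent with a constant learning rate and only the range of the kernel spectrum is known. Let $\kappa$ be the condition number. With zero initial output, every symmetric loss needs order $\kappa$ steps in the worst case, as the mean squared error (MSE) does. Convex symmetric losses need order $\kappa$ steps even with a random initial output. In contrast, we construct a fixed increasing function of the MSE that, with an arbitrarily small random initial output, reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps with high probability. This order is optimal, and the leading constant can be brought arbitrarily close to that of the Chebyshev method. The iteration uses no momentum, no schedule and no randomness after initialization.

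## 1 Introduction

The loss function can affect both what a deep neural network (DNN) learns and how quickly it learns. For regression in the NTK regime, Zhang et al. (2020) settled the first issue: for every loss in a general class, training ends at the interpolant closest to the initialization. They suggested using $L^p$ losses and their mixtures to speed up training. They also proved that a random initial output $h_{\rm ini}$ adds to the generalization error, and removed it by an antisymmetrical initialization (ASI).

This raises the question of which loss is the fastest. For gradient flow the question is empty, since rescaling the loss rescales time. It is also empty if the loss may depend on the kernel matrix $K$, since the loss $\frac12r^\top K^{-1}r$ of the residual $r$ converges in one step. We therefore consider gradient descent (GD), and require one loss to work for all kernel matrices with spectrum in $[1/\kappa,1]$. With the MSE, GD needs order $\kappa$ steps. The usual ways to reach $\sqrt\kappa$ give the optimizer a memory, a clock or a source of random numbers, and a fixed loss has none of these.

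The answer turns out to depend on the initial output. We obtain the following results.

i) If $h_{\rm ini}=0$, no symmetric loss has a worst-case convergence factor below $1-2/\kappa$.

ii) If $h_{\rm ini}$ is random, convex symmetric losses still need order $\kappa$ steps. This covers all mixtures of $L^p$ losses.

iii) If $h_{\rm ini}$ is random, an explicit Rippled Squared Error (RSE) loss attains the optimal order $\sqrt\kappa\log(1/\varepsilon)$. The bound is non-asymptotic and does not depend on the sample size. This is our main result.

iv) The random output can be made arbitrarily small without changing this bound, so the cost in generalization is arbitrarily small.

## 2 Related works

That the limit does not depend on the loss was shown for linear regression by Gunasekar et al. (2018), and for the NTK regime (Jacot et al., 2018; Lee et al., 2019) by Zhang et al. (2020).

On quadratics, the order $\sqrt\kappa$ is attained by momentum (Polyak, 1964) and by Chebyshev schedules (Young, 1953; Agarwal et al., 2021). It is optimal even for randomized algorithms (Dereziński et al., 2026). Closest to our work, step sizes whose inverses follow the arcsine law attain the Chebyshev factor asymptotically (Pronzato and Zhigljavsky, 2011; Kalousek, 2017). Altschuler and Parrilo (2024) explain this by potential theory and extend it to separable convex functions. We start from their equalization property. However, independent arcsine steps need order $\kappa$ iterations before they reliably reduce the error (Appendix E). We give a modified law that removes this delay.

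It has been observed that fast gradient methods are often chaotic (van den Doel and Ascher, 2012). Kong and Tao (2020) showed that fine ripples in an objective make deterministic GD behave like a stochastic algorithm. We borrow this idea, although their iterates approach a distribution and ours must converge to a minimizer at a prescribed rate. Our proof uses the method of standard pairs (Chernov and Dolgopyat, 2009). It also uses growing expansion to make visits to critical regions summable, as in Blumenthal (2021). We know of no earlier proof that a fixed loss gives constant-step GD the accelerated rate.

## 3 Preliminary

### 3.1 Notations

$X$, $Y$: the $n$ training inputs and labels; $|\cdot|$: Euclidean norm; $\kappa\ge4$ and $\mu=1/\kappa$; $\mathcal K_\kappa$: symmetric $n\times n$ matrices with spectrum in $[\mu,1]$; $c,C$: positive universal constants that may change from line to line. The Chebyshev factor and its exponent are
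$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\log\frac1\rho\in\Big[\frac{2}{\sqrt\kappa},\frac{2.2}{\sqrt\kappa}\Big].$$

### 3.2 Gradient descent in the NTK regime

Following Zhang et al. (2020), we work with the linearized DNN
$$h(x,\theta)=h_{\rm ini}(x)+\nabla_\theta h(x,\theta_0)\cdot(\theta-\theta_0).$$
Let $J=\nabla_\theta h(X,\theta_0)$ have one column per sample. We assume that $K=J^\top J$ is a fixed matrix in $\mathcal K_\kappa$.

A loss is a function $D$ of the residual $r=h(X,\theta)-Y$. We call it *admissible* if it is $C^1$ and even, $D(0)=0$, and $D>0$ and $\nabla D\ne0$ away from $0$. These are the symmetric, translation-invariant members of the class of Zhang et al.

A constant learning rate can be absorbed into $D$. GD then reads $\theta_{t+1}=\theta_t-J\nabla D(r_t)$, which gives
$$r_{t+1}=r_t-K\nabla D(r_t),\qquad r_0=h_{\rm ini}(X)-Y.\tag{1}$$
The interpolant closest to $\theta_0$ is $\theta^*=\theta_0-JK^{-1}r_0$. Since $\theta_t-\theta_0$ lies in the range of $J$, we have $\theta_t-\theta^*=JK^{-1}r_t$. Hence $|\theta_t-\theta^*|\le\sqrt\kappa\,|r_t|$ for every loss, and it suffices to study (1).

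## 4 Two obstructions to acceleration

The best multiple of the MSE has worst-case factor $1-2/(\kappa+1)$. With zero initial output, this can hardly be improved. Both theorems of this section are proved in Appendix A.

**Theorem 1.** *Let $D$ be admissible and $h_{\rm ini}=0$. At least one of the following holds.*

*(a) For some $K\in\mathcal K_\kappa$ and $Y\neq0$, we have $r_t=(-1)^tr_0$ for all $t$.*

*(b) For $K=\mu I$ and every $Y$, we have $|r_t|\ge(1-2/\kappa)^t|r_0|$ for all $t$.*

A random initial output might avoid the cycle in (a). For a convex loss this does not help.

**Theorem 2.** *Let $D$ be admissible and convex. Let $h_{\rm ini}(X)$ have a symmetric distribution with $\mathbb E|h_{\rm ini}(X)|^2\le\sigma^2$. Suppose that, for $K=I$ and each $|Y|\le V$, we have $r_t\to0$ with probability at least $2/3$. Then, for $K=\mu I$ and every $r_0$ with $4\sigma\le|r_0|\le V/3$,*
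$$|r_t|\ge|r_0|/2\qquad\text{for all }t\le\kappa/15.$$

## 5 Rippled Squared Error loss (RSE)

If $D$ depends only on $|r|$, then (1) is GD on the MSE with a step size determined by the current training error. We let this step size oscillate rapidly as a function of the error. Successive steps then depend on finer and finer digits of $|r_0|$, and behave almost like independent samples.

The loss has three parameters: $\kappa$, a tolerance $\alpha\in(0,\frac12]$ and a number $N\ge2$.

**The profile of one ripple.** Let $\gamma_j=2^j\gamma$, and let $j_*$ be the least $j$ with $\gamma_j\ge\pi$. For $1\le j\le j_*$, put $\alpha_j=\alpha/j^2$ and $q_j=e^{-\gamma_j}$. With the Poisson kernel $P_q(\varphi)=(1-q^2)/|1-qe^{i\varphi}|^2$, define
$$\nu(\varphi)=1+\frac1{30}\sum_{j=1}^{j_*}\alpha_j\gamma_j\big(1-P_{q_j}(\varphi)\big),\qquad \xi(\varphi)=\mu+(1-\mu)\sin^2\frac\varphi2 .$$
The function $\nu$ has mean one. Since $\gamma_j<2\pi$, $\gamma_jP_{q_j}\le\gamma_j\coth(\gamma_j/2)<9$ and $\sum_j\alpha_j\le5\alpha/3$, we have $|\nu-1|\le\alpha/2$. Hence the relation
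$$\eta\Big(\frac1{2\pi}\int_0^\varphi\nu\Big)=\frac1{\xi(\varphi)}$$
defines an analytic $1$-periodic function $\eta:\mathbb R\to[1,\kappa]$. The choice $\nu\equiv1$ would give the arcsine law for $1/\eta$. Our correction removes a few long steps at every scale.

**The spacing of the ripples.** Let
$$Q(s)=N\big(1+s^2/10^4\big),\qquad \Phi(s)=\int_0^sQ(s')^{100}\,ds'.$$
Then $\Phi'\ge N^{100}$ and $|\Phi''|\le\Phi'$. The exponent $100$ is not optimized. We call $\omega(r)=\Phi(\log|r|)$ the *phase* of $r$.

The RSE loss and its gradient are
$$D(r)=\int_0^{|r|}x\,\eta\big(\Phi(\log x)\big)\,dx,\qquad \nabla D(r)=\eta(\omega(r))\,r.\tag{2}$$

**Proposition 1.** *The RSE loss is admissible and is a strictly increasing function of the MSE. With $\bar\eta=\int_0^1\eta$, we have $|\bar\eta/\sqrt\kappa-1|\le\alpha/2$ and*
$$\Big|\frac{D(r)}{\frac12\bar\eta|r|^2}-1\Big|\le\frac1N\qquad(r\ne0).$$

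Thus $D$ is uniformly close to an MSE whose learning rate exceeds the stability threshold $2$ by a factor of about $\sqrt\kappa/2$. The ripples turn that divergent iteration into an optimal one.

**Theorem 3.** *There are universal constants $C_0,C_1$ with the following property. Let $\alpha,\delta\in(0,\frac12]$ and $V\ge n$, and let $D$ be the RSE loss with*
$$N\ge C_1V\big(\kappa/(\alpha\delta)\big)^3.$$
*Let $K\in\mathcal K_\kappa$ and $|Y|\le V$, and let $h_{\rm ini}(X)\sim\mathcal N(0,\Sigma)$ with $V^{-1}I\preceq\Sigma\preceq VI$. Then, with probability at least $1-\delta$,*
$$|r_t|\le\rho^{(1-\alpha)t}|r_0|\qquad\text{for all }\ t\ge T_0:=C_0\,\alpha^{-2}\sqrt\kappa\,\log\frac1{\alpha\delta}.\tag{3}$$
*On the same event, $\sup_t\log(|r_t|/|r_0|)\le C_0\alpha^{-1}(\log\kappa)^3\log\frac1{\alpha\delta}$.*

The proofs are in Appendices B–D. By (3), $|r_t|\le\varepsilon|r_0|$ holds for all
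$$t\ge\max\Big\{T_0,\ \frac{\sqrt\kappa}{2(1-\alpha)}\log\frac1\varepsilon\Big\}.$$
Apart from the factor $1-\alpha$, the second term is the leading term for the Chebyshev method.

No family of losses has a better order uniformly in $V$. Each step of (1) uses one product with $K$, and $r_t=r_0-K\sum_{k<t}\nabla D(r_k)$. With $\Sigma$ small, a loss therefore gives a randomized solver for linear systems. Dereziński et al. (2026, Theorem 1.3) prove that, for any fixed $c<1/4$, no randomized algorithm using fewer than $c\sqrt\kappa\log(1/\varepsilon)$ products reaches relative residual $\varepsilon$ with probability $5/6$ for all $\varepsilon$, all $\kappa$ and all positive definite matrices of condition number at most $\kappa$.

The proof also gives a finite-time result for random step sizes. It shortens the waiting time of the arcsine law from order at least $\kappa$ to order $\sqrt\kappa$.

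**Corollary 1.** *Let $u_0,u_1,\dots$ be independent and uniform on $[0,1]$. With probability at least $1-\delta$,*
$$\max_{\lambda\in[\mu,1]}\prod_{k<t}|1-\lambda\eta(u_k)|\le\rho^{(1-\alpha)t}\qquad\text{for all }t\ge T_0.$$

## 6 Generalization error and finite width

Theorem 3 needs a random initial output, which is known to harm generalization. Fix the kernel $k$, and let $\Pi g$ be the minimum-norm kernel interpolant of a function $g$ on $X$. Zhang et al. (2020, Theorem 3) show that a centered random $h_{\rm ini}$ increases the expected squared $L^2$ error of $h(\cdot,\theta^*)$ by exactly
$$\mathcal E=\mathbb E\|h_{\rm ini}-\Pi h_{\rm ini}\|_{L^2}^2.$$

A slightly unbalanced version of their ASI trick makes this cost negligible. Consider the network
$$\cos\vartheta\;h(x,\theta)-\sin\vartheta\;h(x,\theta'),\qquad\theta_0'=\theta_0,$$
which is ASI for $\vartheta=\pi/4$. Its kernel is $(\cos^2\vartheta+\sin^2\vartheta)k=k$. Its initial output is $a\,h_{\rm ini}$, where $a=\cos\vartheta-\sin\vartheta$ can take any value in $(0,1]$. The extra error becomes $a^2\mathcal E$. Theorem 3 applies with $V/a^2$ in place of $V$, which changes $N$ but leaves (3) unchanged.

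The result also passes to nonlinear DNNs as the width grows. Write $J(\theta)=\nabla_\theta h(X,\theta)$.

**Corollary 2.** *Let $D,K,Y,\Sigma$ be as in Theorem 3. Consider randomly initialized networks of width $m$, which are $C^1$ in $\theta$ and satisfy, as $m\to\infty$:*

- *$h(X,\theta_0)\to\mathcal N(0,\Sigma)$ in law;*
- *$J(\theta_0)^\top J(\theta_0)\to K$ in probability;*
- *$\sup_{|\theta-\theta_0|\le R}\|J(\theta)-J(\theta_0)\|\to0$ in probability, for each $R$.*

*Then GD on the networks themselves satisfies, for each $t\ge T_0$,*
$$\liminf_{m\to\infty}\ \mathbb P\big(|r_t|\le2\rho^{(1-\alpha)t}|r_0|\big)\ge1-\delta .$$

These hypotheses are the standard properties of the NTK regime for smooth activations (Jacot et al., 2018; Lee et al., 2019). Both corollaries are proved in Appendix E.

## 7 Discussion

In the NTK regime the loss does not change the learned function, but it can reduce the number of GD steps from order $\kappa$ to order $\sqrt\kappa$. For an admissible loss to do so for all labels, it must be non-convex, and the initial output cannot be zero. The random output that ASI removes thus has a use: a trace of it supplies all the randomness that acceleration needs.

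Our result describes what a loss can achieve in principle, and we report no experiments. The analysis assumes exact arithmetic, the ripples are very fine, and the training error can have large spikes before time $T_0$. Corollary 2 does not quantify the required width. Finally, the RSE loss couples the samples through $|r|$. We do not know whether a non-convex loss of the form $\sum_i\ell(r_i)$ can accelerate.

# Appendix

## A Two obstructions to acceleration

**Proof of Theorem 1.** If (b) fails, there is $r\ne0$ with $|r-\mu\nabla D(r)|\le(1-2\mu)|r|$. Equivalently, $w=\nabla D(r)-\kappa r$ satisfies $|w|\le(\kappa-2)|r|$. Write $w=\frac{|w|}{|r|}Or$, where $O$ is a reflection or the identity. The symmetric matrix $H=\kappa I+\frac{|w|}{|r|}O$ has spectrum in $[2,2\kappa-2]$ and satisfies $Hr=\nabla D(r)$.

Hence $K=2H^{-1}$ belongs to $\mathcal K_\kappa$, and $r-K\nabla D(r)=-r$. Since $\nabla D$ is odd, (a) holds with $Y=-r$. ∎

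**Proof of Theorem 2.** For $K=I$ we have $\nabla D(r_t)=r_t-r_{t+1}$. Evenness and convexity give
$$D(r_{t+1})=D(-r_{t+1})\ge D(r_t)-\langle r_t-r_{t+1},\,r_t+r_{t+1}\rangle .$$
So $D(r_t)-|r_t|^2$ is nondecreasing, and $r_t\to0$ forces $D(r_0)\le|r_0|^2$.

Let $|y|\le V$ and $\zeta=h_{\rm ini}(X)$. By symmetry, both points $y\pm\zeta$ satisfy this last inequality with probability at least $1/3$. Also $\mathbb P(|\zeta|>2\sigma)\le1/4$. Hence for some value of $\zeta$,
$$D(y)\le\tfrac12\big(|y+\zeta|^2+|y-\zeta|^2\big)\le|y|^2+4\sigma^2 .$$
Let $2\sigma\le|r|\le V/2$ with $r\neq0$, and let $e$ be the unit vector along $\nabla D(r)$. Convexity gives
$$|r|\,|\nabla D(r)|\le D(r+|r|e)\le4|r|^2+4\sigma^2\le5|r|^2.$$

This applies throughout the ball $|r-r_0|\le|r_0|/2$. For $K=\mu I$, a step from that ball therefore has length at most $7.5\mu|r_0|$. So $r_t$ stays in the ball for $t\le\kappa/15$. ∎

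## B The profile of the ripples

We write $u=\frac1{2\pi}\int_0^\varphi\nu$. Then $c\le d\varphi/du\le C$, and a uniform $u\in[0,1]$ corresponds to $\varphi$ with density $\nu/2\pi$. We use the elementary identities
$$\xi(\varphi)=\frac{1-\mu}{4\rho}|1-\rho e^{i\varphi}|^2,\qquad|\xi(\varphi)-\xi(\psi)|=\frac{1-\mu}4|1-e^{i(\varphi+\psi)}|\,|1-e^{i(\varphi-\psi)}|.\tag{4}$$

**Proof of Proposition 1.** Admissibility and monotonicity follow from (2) and $1\le\eta\le\kappa$. The bound on $\bar\eta$ follows from $\frac1{2\pi}\int_0^{2\pi}d\varphi/\xi=\sqrt\kappa$ and $|\nu-1|\le\alpha/2$.

The function $H(u)=\int_0^u(\eta-\bar\eta)$ is periodic, and $|H|\le\bar\eta$. With $s=\log|r|$, integration by parts gives
$$D(r)-\tfrac12\bar\eta|r|^2=H(\Phi(s))\frac{e^{2s}}{\Phi'(s)}-\int_{-\infty}^sH(\Phi(x))\Big(\frac{e^{2x}}{\Phi'(x)}\Big)'dx .$$
Since $|\Phi''|\le\Phi'$, this is at most $\frac52\bar\eta|r|^2N^{-100}$ in absolute value. ∎

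**Lemma 1.** *We have $|\eta|,|\eta'|,|\eta''|\le C\kappa^3$. For each $\eta^*\in[1,\kappa]$ there are four points of $\mathbb R/\mathbb Z$ such that, if $u$ is at distance at least $d$ from all of them, then $|\eta'(u)|\,|\eta(u)-\eta^*|\ge cd^3$.*

*Proof.* The Fourier series of the Poisson kernel gives $|P_{q_j}'|\le2q_j/(1-q_j)^2\le2/\gamma_j^2$. So $|\nu'|$ and $|d^2\varphi/du^2|$ are at most $C\sqrt\kappa$. Differentiating $\eta=1/\xi$ twice gives the first claim.

Write $\eta^*=1/\xi(\psi)$. Then $|\eta'|\ge c|\sin\varphi|$ and $|\eta-\eta^*|\ge|\xi(\varphi)-\xi(\psi)|$. By (4), the points corresponding to $\varphi=0,\pi,\pm\psi$ have the required property. ∎

We cover $[\mu,1]$ by the bands
$$B_1=\xi([0,\gamma_1]),\qquad B_j=\xi\big([\gamma_{j-1},\min(\gamma_j,\pi)]\big)\quad(2\le j\le j_*).$$
For $\lambda\in B_j$ we have $c\gamma_j^2\le\lambda\le C\gamma_j^2$. The next lemma gives each band an extra contraction, which will absorb the fluctuations in that band.

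**Lemma 2.** *For $\lambda\in B_j$,*
$$U(\lambda):=\int_0^1\log|1-\lambda\eta(u)|\,du\le-(1-\alpha)\gamma-c_1\alpha_j\gamma_j,$$
*where $c_1>0$ is universal.*

*Proof.* Write $\lambda=\xi(\psi)$ with $\psi\in[0,\pi]$. By (4),
$$|1-\lambda\eta|=\rho\,\frac{|1-e^{i(\varphi+\psi)}|\,|1-e^{i(\varphi-\psi)}|}{|1-\rho e^{i\varphi}|^2}.\tag{5}$$
For $|z|\le1$ and $0\le q<1$, the Poisson formula gives
$$\frac1{2\pi}\int_0^{2\pi}\log|1-ze^{i\varphi}|\,P_q(\varphi)\,d\varphi=\log|1-zq|.$$
Applying it with $q=0$ and with each $q_k$, we obtain
$$U(\lambda)=-\gamma-\frac1{15}\sum_k\alpha_k\gamma_k\log\frac{|1-q_ke^{i\psi}|}{1-q_k\rho}.$$
Concavity of $1-e^{-x}$ gives $1-q_k\rho\le(1+\gamma/\gamma_k)(1-q_k)$. Moreover,
$$\frac{|1-q_ke^{i\psi}|^2}{(1-q_k)^2}=1+\frac{\sin^2(\psi/2)}{\sinh^2(\gamma_k/2)}.$$
Since $\sum_k\alpha_k\le5\alpha/3$, it follows that
$$U(\lambda)\le-\Big(1-\frac\alpha9\Big)\gamma-\frac1{30}\sum_k\alpha_k\gamma_k\log\Big(1+\frac{\sin^2(\psi/2)}{\sinh^2(\gamma_k/2)}\Big).$$

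All terms of the sum are nonnegative. For $j\ge2$ we have $\gamma_j/2\le\psi\le\pi$, so the logarithm in the term $k=j$ is at least $c$. For $j=1$, use the slack $\frac89\alpha\gamma=\frac49\alpha_1\gamma_1$. ∎

**Lemma 3.** *There are universal $c_2,c_3,c_4\in(0,\frac14]$ with the following property. Put $p_j=c_2\alpha_j$, $\tau_j=c_3\alpha_j^2$ and $\beta_j=c_4\alpha_j^2\gamma_j$. For $\lambda\in B_j$, the function*
$$Z_{j,\lambda}(u)=\log\big(|1-\lambda\eta(u)|+\tau_j\lambda\eta(u)\big)$$
*satisfies*
$$\int_0^1e^{p_jZ_{j,\lambda}(u)}\,du\le\exp\big(-p_j(1-\alpha)\gamma-2\beta_j\big).$$

*Proof.* Let $u$ be uniform and $Z=Z_{j,\lambda}(u)$. The law of $\xi=1/\eta(u)$ is at most $5/4$ times the arcsine law on $[\mu,1]$. Hence
$$\mathbb P(|\xi-y|\le x)\le C\sqrt x\qquad(y\in\mathbb R,\ x>0).$$
Since $Z=\log|1-\lambda\eta|+\log(1+\tau_j\lambda/|\xi-\lambda|)$,
$$\mathbb EZ-U(\lambda)\le C\int_0^\infty\Big(\frac{\tau_j\lambda}{e^v-1}\Big)^{1/2}dv\le C\sqrt{c_3}\,\alpha_j\gamma_j .$$
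For small $c_3$, Lemma 2 gives $\mathbb EZ\le-(1-\alpha)\gamma-\frac12c_1\alpha_j\gamma_j$.

Let $v>0$. If $Z>v$, then $\xi<2\lambda/(e^v-1)$. If $Z<-v$, then $|\xi-\lambda|<e^{-v}\xi$, and so $|\xi-\lambda|<\lambda/(e^v-1)$. Thus
$$\mathbb P(|Z|>v)\le C\gamma_j(e^v-1)^{-1/2},$$
which gives $\mathbb E[Z^2e^{|Z|/4}]\le C\gamma_j$.

For $0<p\le\frac14$ we have $e^{pZ}\le1+pZ+p^2Z^2e^{|Z|/4}$. Therefore $\mathbb Ee^{pZ}\le\exp(p\,\mathbb EZ+Cp^2\gamma_j)$. Choose $c_2$ with $Cc_2\le c_1/4$, and then $c_4\le c_1c_2/8$. ∎

## C One step of gradient descent

We now show that a nearly uniform phase is nearly uniform again after one step, outside a set of small probability.

A *standard pair* consists of a $C^2$ curve $r:[k,k+1]\to\mathbb R^n\setminus\{0\}$, with $k\in\mathbb Z$, and a positive $C^1$ probability density $g$ on $[k,k+1]$, such that
$$\omega(r(u))=u,\qquad|r'|,|r''|\le Q^{-50}|r|,\qquad|(\log g)'|\le1/N.$$
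Here $Q=Q(\log|r(k)|)\ge N$ is called the *level* of the pair. Note that $g\le e^{1/N}$.

**Lemma 4.** *Let $N\ge C\kappa^3$ with $C$ large, and let $K\in\mathcal K_\kappa$. Let $(r,g)$ be a standard pair of level $Q$, and let $R(u)=(I-\eta(u)K)r(u)$ be its image under (1). There are finitely many disjoint intervals $\Delta\subset[k,k+1]$ such that:*

*(i) their union has $g$-probability at least $1-10/Q$;*

*(ii) $\eta$ varies by at most $1/N$ on each $\Delta$;*

*(iii) conditionally on $u\in\Delta$, the law of $R(u)$ is that of a standard pair.*

*Proof.* By Lemma 1 we may assume $|\eta|,|\eta'|,|\eta''|\le Q/10$. Put $\bar r=r(k)$, so that $|r-\bar r|\le2Q^{-50}|\bar r|$. We have $\|I-\eta K\|\le\eta$ and
$$R'=-\eta'Kr+(I-\eta K)r',\qquad R''=-\eta''Kr-2\eta'Kr'+(I-\eta K)r''.$$
Thus $|R|,|R'|,|R''|\le Q|\bar r|$. Replacing $r$ by $\bar r$ and $r'$ by $0$ gives
$$\Big|\langle R,R'\rangle-|K\bar r|^2\,\eta'\,(\eta-\eta^*)\Big|\le Q^{-48}|\bar r|^2,\qquad\eta^*=\frac{\langle\bar r,K\bar r\rangle}{|K\bar r|^2}\in[1,\kappa].$$

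Let $G$ be the set of $u$ at distance at least $1/Q$ from the four points of Lemma 1. It consists of at most five intervals, and its complement has length at most $8/Q$. On $G$,
$$|\langle R,R'\rangle|\ge(c\mu^2Q^{-3}-Q^{-48})|\bar r|^2\ge Q^{-4}|\bar r|^2.$$
Hence $|R|\ge Q^{-5}|\bar r|$ and $|R'|,|R''|\le Q^6|R|$ on $G$. For $S=\log|R|$ we have
$$S'=\frac{\langle R,R'\rangle}{|R|^2},\qquad S''=\frac{|R'|^2+\langle R,R''\rangle}{|R|^2}-2S'^2,$$
so that, on $G$,
$$Q^{-6}\le|S'|\le Q^6,\qquad|S''|\le4Q^{12},\qquad\big|S-\log|\bar r|\big|\le5\log Q .$$
Since $\log\Phi'$ is $1$-Lipschitz, $Q^{95}\le\Phi'(S)\le Q^{105}$. The new phase $\Omega=\Phi(S)$ therefore satisfies
$$|\Omega'|\ge Q^{89},\qquad|\Omega''/\Omega'|\le|S'|+|S''/S'|\le Q^{19}\qquad\text{on }G.$$

In particular, $\Omega$ is monotone on each component of $G$. Let the $\Delta$ be the subintervals of these components that $\Omega$ maps onto intervals $(k',k'+1)$ with $k'\in\mathbb Z$. Each has length at most $Q^{-89}$, which gives (ii). The uncovered set has length at most $8/Q+10Q^{-89}$, which gives (i).

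For (iii), parametrize the image of $\bar\Delta$ by the new phase, setting $\tilde r(\Omega(u))=R(u)$. Then
$$|\tilde r'|=\frac{|R'|}{|\Omega'|}\le Q^{-83}|\tilde r|,\qquad|\tilde r''|=\frac{|R''-R'\Omega''/\Omega'|}{|\Omega'|^2}\le2Q^{-153}|\tilde r|.$$
The new level is at most $Q^{1.05}$, so the required bounds on the curve hold. The new density $\tilde g$ is proportional to $g/|\Omega'|$. Hence $|(\log\tilde g)'|\le(1+Q^{19})Q^{-89}\le1/N$. ∎

## D Proof of Theorem 3

Put $\ell=\log\frac1{\alpha\delta}>1$. We have $j_*\le C\log\kappa$ and $\beta_j=c_4\alpha^2\gamma\,2^j/j^4$. For large $C_1$, Lemma 4 therefore applies, and $1/N\le\min(\beta_j,\tau_j/4)$ for all $j$.

**Step 1: the initial distribution.** Since $\mathbb E|r_0|^2\le2V^2$, we have $|r_0|\le A:=3V/\sqrt\delta$ except with probability $\delta/4$. Cut each ray from the origin at the points of integer phase. Condition on the segment that contains $r_0$, and assume that its inner endpoint has norm at most $A$. Then $|r|\le2A$ on the segment.

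We check that this conditional law is a standard pair. The segment is $r(u)=e^{s(u)}w$, where $|w|=1$ and $s=\Phi^{-1}$. We have $s'\le2Q^{-100}$ and $|s''|\le s'^2$, which give the bounds on $r'$ and $r''$. Given $w$, the density of $s$ is proportional to
$$\exp\Big(ns-\tfrac12(e^sw+Y)^\top\Sigma^{-1}(e^sw+Y)\Big).$$
On the segment, its logarithmic derivative is at most $n+2AV(2A+V)\le CV^3/\delta$ in absolute value. Changing the variable to $u$ gives $|(\log g)'|\le CV^3\delta^{-1}N^{-100}\le1/N$.

It remains to prove that, on each such segment, the conclusions fail with conditional probability at most $\delta/2$.

**Step 2: a filtration.** Call the segment the interval of generation $0$. Apply Lemma 4 repeatedly, and pull the resulting intervals back to the segment. This gives nested intervals of generations $1,2,\dots$. Given that $r_0$ lies in a particular interval of generation $t$, the law of $r_t$ is a standard pair.

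Let $E_t$ be the event that $r_0$ lies in an interval of generation $t$. Let $\mathcal F_t$ be generated by the intervals of generations at most $t$. On $E_{t+1}$, let $\Delta_t$ be the interval from Lemma 4 that contains $\omega(r_t)$. It is $\mathcal F_{t+1}$-measurable.

**Step 3: contraction on $E_t$.** Choose $\Lambda_j\subset B_j$ with $|\Lambda_j|\le C/\tau_j$, such that each $\lambda'\in B_j$ satisfies $|\lambda'-\lambda|\le\tau_j\lambda/4$ for some $\lambda\in\Lambda_j$. For such $\lambda',\lambda$ and any $u,u'\in\Delta_t$, Lemma 4(ii) and $\eta\ge1$ give
$$|\lambda'\eta(u')-\lambda\eta(u)|\le\tau_j\lambda\eta(u).$$
Consequently, on $E_{t+1}$,
$$\log|1-\lambda'\eta(\omega(r_t))|\le z_t^{j,\lambda}:=\inf_{u\in\Delta_t}Z_{j,\lambda}(u).\tag{6}$$
Since standard densities are at most $e^{1/N}\le e^{\beta_j}$, Lemma 3 gives
$$\mathbb E\big[\mathbf 1_{E_{t+1}}e^{p_jz_t^{j,\lambda}}\mid\mathcal F_t\big]\le\mathbf 1_{E_t}\exp\big(-p_j(1-\alpha)\gamma-\beta_j\big).$$
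Therefore
$$W_t^{j,\lambda}=\mathbf 1_{E_t}\exp\Big(p_j\sum_{k<t}z_k^{j,\lambda}+p_j(1-\alpha)\gamma t+\beta_jt\Big)$$
is a nonnegative supermartingale starting at $1$.

Let $L_j=\log(8j^2|\Lambda_j|/\delta)$, so that $L_j\le Cj\ell$. Let $G_t\in\mathcal F_t$ be the event that $W_k^{j,\lambda}\le e^{L_j}$ for all $k\le t$, all $j$ and all $\lambda\in\Lambda_j$. By the maximal inequality for nonnegative supermartingales, the event $G_\infty=\bigcap_tG_t$ fails with probability at most $\sum_j\delta/(8j^2)\le\delta/4$.

We have $r_t=\prod_{k<t}\big(I-\eta(\omega(r_k))K\big)r_0$. By the spectral theorem and (6),
$$\log\frac{|r_t|}{|r_0|}\le-(1-\alpha)\gamma t+\max_j\frac{L_j-\beta_jt}{p_j}\qquad\text{on }E_t\cap G_t.\tag{7}$$
Moreover,
$$\frac{L_j}{\beta_j}\le\frac{C\ell}{\alpha^2\gamma}\cdot\frac{j^5}{2^j}\le T_0,\qquad\frac{L_j}{p_j}\le\frac{Cj^3\ell}\alpha\le\frac{C_0\ell(\log\kappa)^3}\alpha,$$
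for a universal $C_0$. Thus both conclusions of the theorem hold on $G_\infty\cap\bigcap_tE_t$.

**Step 4: the discarded mass.** Let $T_1=T_0+4\gamma^{-1}\log(2A)$. For $t\ge T_1$, inequality (7) gives
$$\log|r_t|\le\log(2A)-\gamma t/2\le-\gamma t/4\qquad\text{on }E_t\cap G_t.$$
This event is a union of intervals of generation $t$, so the bound holds along the whole of each corresponding standard pair. Their levels are thus at least $N(1+(\gamma t/400)^2)$. For $t<T_1$ the levels are at least $N$. By Lemma 4(i),
$$\mathbb P\Big(G_\infty\setminus\bigcap_tE_t\Big)\le\sum_t\mathbb P\big((G_t\cap E_t)\setminus E_{t+1}\big)\le\frac{10}N\Big(T_1+1+\sum_{t\ge1}\frac1{1+(\gamma t/400)^2}\Big)\le\frac{CT_1}N .$$
Since $T_1\le CV\sqrt\kappa\,\alpha^{-3}\delta^{-1}$, this is at most $\delta/4$ for large $C_1$. Together with Steps 1 and 3, this proves the theorem. ∎

## E Random step sizes and finite width

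**Proof of Corollary 1.** Repeat Step 3 of Appendix D with $E_t$ the whole probability space, $\mathcal F_t=\sigma(u_0,\dots,u_{t-1})$ and $z_t^{j,\lambda}=Z_{j,\lambda}(u_t)$. ∎

**Remark.** Corollary 1 fails for the arcsine law. Take $\nu\equiv1$ and $\lambda=1$. By (5),
$$\log|1-\eta|=-\gamma+2\log|1+e^{i\varphi}|-2\log|1-\rho e^{i\varphi}|.$$
This variable has mean $-\gamma$. Its variance is at least $2$, because its first cosine coefficient is $2(1+\rho)$. Its third absolute moment is bounded uniformly in $\kappa$, because $\sqrt\rho\,|1-e^{i\varphi}|\le|1-\rho e^{i\varphi}|\le2$. If $t\to\infty$ and $t/\kappa\to0$, then $\gamma\sqrt t\to0$. The Berry–Esseen theorem then shows that $\prod_{k<t}|1-\eta(u_k)|\ge1$ with probability tending to $1/2$.

**Proof of Corollary 2.** For the nonlinear network, $\theta_{k+1}=\theta_k-J(\theta_k)\nabla D(r_k)$. Hence $r_{k+1}=r_k-K_k\nabla D(r_k)$, where
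$$K_k=\Big(\int_0^1J\big(\theta_k+x(\theta_{k+1}-\theta_k)\big)\,dx\Big)^{\!\top}J(\theta_k).$$
Since $|\nabla D(r)|\le\kappa|r|$, induction on $k$ shows that $|r_k|$ and $|\theta_{k+1}-\theta_0|$ are bounded in probability, and that $K_k\to K$ in probability.

As $\nabla D$ is continuous, $(r_0,r_t)$ converges in law to the corresponding pair for (1). By Theorem 3, the limit law gives probability at least $1-\delta$ to the open set $\{|r_t|<2\rho^{(1-\alpha)t}|r_0|\}$. The portmanteau theorem completes the proof. ∎
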